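# Minimax Sample Complexity of Distributional LQR from Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional reinforcement learning (DRL) evaluates a policy by the law of its random return. When a linear system with quadratic cost is measured through a noisy sensor, the return is never observed, and learning its law without a model was left open by Wang et al. We determine the minimax sample complexity of this problem in Kolmogorov distance. We assume an observable system of fixed dimension, linear controllers with a stability margin, independent sub-Gaussian noises whose densities have bounded variation, and a learner that can reset the state. The system matrices and both noise laws are unknown.

Let $H=1/(1-\gamma)$, where $\gamma\in[1/2,1)$ is the discount parameter. For small accuracies $\varepsilon$ down to $e^{-cH}$, $\Theta(H/\varepsilon^2)$ output samples are necessary and sufficient. Once $\ln(1/\varepsilon)$ exceeds a large multiple of $H$, the required number becomes $\exp\big(He^{\Theta(\sqrt{\ln(1/\varepsilon)/H})}\big)$, which is not polynomial in $1/\varepsilon$. One fitted model attains these bounds for all admissible controllers at once. The lower bounds hold for every admissible closed loop started from rest, even with known matrices and adaptive experiments. For smoother densities and a fixed closed loop and discount, we also find the exact exponent of the minimax error.

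**Index Terms.** Distributional LQR, policy evaluation, partially observable system, minimax sample complexity, deconvolution.

## I. Introduction

A value function summarises a policy by its expected return. Distributional reinforcement learning (DRL) [2] keeps the whole law of the return, which is needed to assess the probability of a large cost or to design a risk-averse controller. Wang et al. [1] brought this viewpoint to the discounted linear quadratic regulator (LQR). They wrote the random return as an explicit series in the disturbances, for both fully and partially observable systems. For an unknown model with measured states, they estimated its law by sampling truncated returns.

Sampling is unavailable when only noisy outputs are measured, because the cost depends on the hidden state. This case is left open at the end of [1, Sec. IV]. It raises the following question:

> *How many noisy outputs of an unknown linear system are needed to learn its return distribution?*

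Two existing theories suggest opposite answers. In finite Markov decision processes, the return distribution is essentially no harder to learn than its mean [3], [4]. In deconvolution, a finitely smooth law observed through Gaussian noise can be learned only at a logarithmic rate [5].

We show that the answer has two regimes. Down to accuracies exponentially small in the effective horizon, the rate is parametric, although the noise laws are nonparametric. Beyond that point, no learner has polynomial sample complexity.

The transition comes from the discount. The return adds many random stage costs, and the sum erases most fine details of the noise law. At frequency $\omega\gg1$, however, only about $\ln\omega/(1-\gamma)$ stages contribute to this smoothing. Some details survive in the return after a Gaussian sensor has hidden them from the data.

### A. Related Work

The statistical theory of DRL has mainly been developed for finite state spaces with observed rewards. Near-minimax rates in Wasserstein distance are proved in [3], [4], the Kolmogorov distance is treated in [6], and estimators based on characteristic functions are analysed in [7]. For distributional LQR, Teng et al. [8] compute the exact return variance and use it for state-feedback design with a known model. Upper and lower bounds for learning linear quadratic Gaussian controllers [9], [10] concern the expected cost under Gaussian noise. These works do not estimate the law of an unobserved return.

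Several ideas come from nonparametric statistics. Oscillating perturbations are the standard source of lower bounds in deconvolution [5], and the dependence of the rate on the smoothness of a linear functional is studied in [11]. Analytic continuation handles unknown error laws in [12], [13], and complex interpolation gives sharp rates for population recovery in [14]. That summation can restore a parametric rate is known for observed linear processes [15]. Here the target is a nonlinear functional of two unknown laws, and its summands are hidden and coupled by feedback. The bounds must also be uniform as $\gamma\to1$.

### B. Contributions

Under the assumptions of Section II, we obtain the following results.

1. We bound the change in the return distribution when the matrices and the noise laws are perturbed together. The noise laws need to be close only through their moment generating functions (Theorem 1).
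2. We fit one model from outputs and bound its error simultaneously for all admissible controllers and initial states (Theorem 2).
3. We prove a lower bound of the same form for every admissible closed loop started from rest (Theorem 3). This determines the sample complexity on both sides of the transition (Corollary 1).
4. For smoother densities and a fixed closed loop and discount, we show that the minimax error from rest after $N$ samples is
$$\exp\Big(-\frac{r+o(1)}{16\ln(1/\gamma)}(\ln\ln N)^2\Big).$$
Here $r$ is the state dimension plus the normal rank of the controller (Theorem 4).

The closest earlier work is [1]. Its sensitivity bounds keep the noise law fixed, its sample bound requires state measurements, and it gives no lower bound. Our proofs do not use its estimates.

### C. Organisation and Notations

Section II formulates the problem, Section III gives the main results, and Section IV gives the exact exponent. Section V concludes. All proofs are in the Appendix.

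We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for the coordinate vectors, and $\phi$ for the standard Gaussian density in any dimension. The Kolmogorov distance between cumulative distribution functions (CDFs) is $d_K(F,F')=\sup_z|F(z)-F'(z)|$. For a density $f$ and an entire function $h$ of a complex vector $\zeta$, let
$$M_f(\zeta)=\int e^{\zeta^{\rm T}v}f(v)\,dv,\qquad \|h\|_\beta=\sup_\zeta|h(\zeta)|e^{-\beta\|\zeta\|^2}.$$
We define $M_\mu$ in the same way for a signed measure $\mu$.

The letters $c$ and $b$ denote small and large positive constants, which may change from line to line. The notation $X\lesssim Y$ means $X\le bY$. Unless stated otherwise, constants depend only on the dimensions and on $m,\kappa,\rho,Q,R$ below. In particular, they do not depend on $\gamma$ or $N$.

## II. Problem Statement

### A. Partially Observable Distributional LQR

We study the system
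$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad y_t=Cx_t+s_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^l$. All noise vectors are independent. The $v_t$ have density $f$ and the $s_t$ have density $g$. Put $\theta=(A,B,C)$ and $w_t=(v_t,s_t)\in\mathbb R^d$, where $d=n+l$.

A controller $\pi=(A_c,L,K)$ of fixed order is
$$\hat x_{t+1}=A_c\hat x_t+Ly_t,\qquad u_t=K\hat x_t.$$
This includes the observer-based controllers of [1]. The joint state $\bar x_t=(x_t,\hat x_t)$ satisfies $\bar x_{t+1}=\bar A\bar x_t+\bar Bw_t$, where
$$\bar A=\begin{bmatrix}A&BK\\ LC&A_c\end{bmatrix},\qquad \bar B=\begin{bmatrix}I&0\\0&L\end{bmatrix}.$$
For $Q,R>0$ and $\bar Q={\rm diag}(Q,K^{\rm T}RK)$, the random return from $\bar x_0=\bar x$ is
$$G=\sum_{t\ge0}\gamma^t(x_t^{\rm T}Qx_t+u_t^{\rm T}Ru_t)=\sum_{t\ge0}\gamma^t\bar x_t^{\rm T}\bar Q\bar x_t. \tag{2}$$
Its CDF is $F^\pi_{\bar x}(z)=\mathbb P(G\le z)$. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$.

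Fix an integer $m\ge1$, a number $\rho\in(0,1)$, and a bound $\kappa$ that is sufficiently large in terms of $n,l,m$. We use the following classes.

- **Systems.** The set $\Theta$ contains the $\theta$ with $\|A\|,\|B\|,\|C\|\le\kappa$ whose observability matrix $O=[C;CA;\dots;CA^{n-1}]$ satisfies $O^{\rm T}O\ge\kappa^{-2}I$. The matrix $A$ may be unstable.
- **Noise.** The set $\mathcal D_m$ contains the densities with $\int e^{\|v\|^2/\kappa}f(v)\,dv\le2$ whose distributional partial derivatives of order at most $m$ are measures of total variation at most $\kappa$. The mean need not be zero.
- **Controllers.** The set $\Pi(\theta)$ contains the pairs $(\pi,\bar x)$ with $\|A_c\|,\|L\|,\|K\|,\|\bar x\|\le\kappa$ and $\|\bar A^k\|\le\kappa\rho^k$ for all $k\ge0$. We call these pairs admissible, and assume that one exists for some $\theta\in\Theta$.

A *model* is a triple $(\theta,f,g)$ with $\theta\in\Theta$ and $f,g\in\mathcal D_m$. The choice $m=1$ is allowed throughout Section III. For large $\kappa$, it covers the Gaussian, uniform and multimodal examples of [1].

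### B. Learning from Outputs

A learner interacts with (1) for $N$ rounds. At the start of round $t$, it may overwrite $x_t$ with a vector of its choice, and it does so in the first round. It then observes $y_t$ and chooses $u_t$. Its decisions may be adaptive and randomised. It receives no state or cost measurements.

The learner finally reports estimates $\hat F^\pi_{\bar x}$. The minimax error is
$$\mathcal R_N=\inf_{\text{learner}}\ \sup_{(\theta,f,g)}\ \mathbb E\sup_{(\pi,\bar x)\in\Pi(\theta)}d_K(\hat F^\pi_{\bar x},F^\pi_{\bar x}).$$
We also consider the easier task in which $\theta$ is known and one controller is evaluated from rest:
$$\mathcal R_N(\theta,\pi)=\inf_{\text{learner}}\ \sup_{f,g\in\mathcal D_m}\mathbb E\,d_K(\hat F^\pi_0,F^\pi_0).$$
For $\theta\in\Theta$ and $(\pi,0)\in\Pi(\theta)$, we have $\mathcal R_N(\theta,\pi)\le\mathcal R_N$.

Resets to a prescribed state are also used in [1, Alg. 1]. The next example shows why they cannot simply be dropped.

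**Example 1.** Let $A=0$ and $B=C=1$, so that $y_t=u_{t-1}+v_{t-1}+s_t$ for $t\ge1$. Exchanging $f=\mathcal N(0,1)$ and $g=\mathcal N(0,2)$ doubles the return of the zero controller from rest. Along a single trajectory, only $y_0$ carries information about this exchange, so consistent estimation is impossible.

Resets to the origin alone are also insufficient when $\theta$ is unknown. Replacing $(B,C,v_t)$ by $(2B,C/2,2v_t)$ preserves all input-output records from rest, but multiplies the state cost by four.

## III. Main Results on Learning the Return Distribution

The results use the function
$$\Psi(a)=H\ln^2(2+a/H),\qquad a\ge0.$$
Both the upper and the lower bounds rest on one invariance. For $j\ge1$ and $a\in\mathbb R^n$, the substitution
$$(v_{j-1},v_j,s_j)\ \mapsto\ (v_{j-1}+a,\ v_j-Aa,\ s_j-Ca) \tag{3}$$
adds $a$ to $x_j$. It changes no other state, no output and no input. It therefore changes one stage cost while leaving the data unchanged.

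### A. Sensitivity of the Return Distribution

We first quantify how accurately the model must be known.

**Theorem 1.** *Fix $\beta>0$. Suppose that two models satisfy*
$$\|\theta-\theta'\|+\|M_f-M_{f'}\|_\beta+\|M_g-M_{g'}\|_\beta\le\delta \tag{4}$$
*for some $\delta\in(0,1]$. Then, for every $(\pi,\bar x)\in\Pi(\theta)$, their return CDFs satisfy*
$$d_K(F,F')\lesssim\delta\sqrt H+e^{-c\Psi(\ln(1/\delta))}.$$
*The constants may also depend on $\beta$.*

Appendix B contains the proof. Condition (4) is useful because the outputs determine these quantities at a parametric rate, even when they determine the densities only at a logarithmic rate.

### B. Approximation of the Return Distribution from Outputs

Start (1) from rest with zero input. Let $Y_-=(y_0,\dots,y_{n-1})$ and $Y_+=(y_1,\dots,y_n)$. Then $y_0=s_0$. Moreover, $Y_+-Ov_0$ is independent of $v_0$ and has the law of $Y_-$. The moment generating functions $M_0,M_-,M_+$ of $y_0,Y_-,Y_+$ thus satisfy
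$$M_0=M_g,\qquad M_+(\zeta)=M_f(O^{\rm T}\zeta)M_-(\zeta). \tag{5}$$
Algorithm 1 fits these identities. Its constant $\beta_0$ is chosen in Appendix C.

---

**Algorithm 1: Distributional policy evaluation from outputs**

1. Set $N_0=\lfloor N/((n+1)(n+p+1))\rfloor$. If $N_0=0$, use any model in Step 5.
2. Repeat each of the following experiments $N_0$ times, recording $y_0,\dots,y_n$:
   - (a) $x_0=0$, with zero input;
   - (b) $x_0=e_i$, with zero input, for each $i\le n$;
   - (c) $x_0=0$ and $u_0=e_j$, with zero input afterwards, for each $j\le p$.
3. Subtract the sample means of (a) from those of (b) and (c). This estimates the matrices $CA^t$ for $0\le t\le n$ and $CA^tB$ for $0\le t<n$. Let $\hat\theta\in\Theta$ be their least-squares fit, with observability matrix $\hat O$.
4. Form the empirical moment generating functions $\hat M_0,\hat M_-,\hat M_+$ from (a). Choose $\hat g,\hat f\in\mathcal D_m$ that minimise, each to within $1/N$,
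$$\|\hat M_0-M_{\hat g}\|_{\beta_0}\qquad\text{and}\qquad\|\hat M_+-M_{\hat f}(\hat O^{\rm T}\cdot)\hat M_-\|_{2\beta_0}.$$
5. For any $(\pi,\bar x)$, report the CDF $\hat F^\pi_{\bar x}$ of (2) in the model $(\hat\theta,\hat f,\hat g)$.

---

The fitted model does not depend on $\gamma$, $Q$, $R$ or the controller. The two problems in Step 4 are convex but infinite-dimensional, and we make no claim about running time.

**Theorem 2.** *For every model, every $\gamma\in[1/2,1)$ and every $N\ge1$, Algorithm 1 satisfies*
$$\mathbb E\sup_{(\pi,\bar x)\in\Pi(\theta)}d_K(\hat F^\pi_{\bar x},F^\pi_{\bar x})\lesssim\sqrt{H/N}+e^{-c\Psi(\ln N)}.$$

The proof is in Appendix C. It allows the characteristic function of the sensor noise to have zeros, as it does for uniform noise.

**Remark 1.** Uniformity over controllers permits policy improvement. For any monotone utility with values in $[0,1]$, expected utilities differ by at most $d_K$. Hence, optimising the fitted expected utility over a given admissible family loses, in expectation, at most twice the bound of Theorem 2. One example is maximising the probability that the cost stays below a budget.

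### C. Lower Bound

Neither term in Theorem 2 can be removed, even for a single known closed loop.

**Theorem 3.** *Let $\theta\in\Theta$ and $(\pi,0)\in\Pi(\theta)$. For every $\gamma\in[1/2,1)$ and $N\ge1$,*
$$\mathcal R_N(\theta,\pi)\gtrsim\min\{1,\sqrt{H/N}\}+e^{-b\Psi(\ln N)}.$$
*The second term remains a lower bound if the sensor noise is known to be standard Gaussian.*

Appendix D gives the proof.

### D. Sample Complexity

Let $N(\varepsilon)$ be the least $N$ with $\mathcal R_N\le\varepsilon$.

**Corollary 1.** *There are constants $c,b>0$ such that the following hold for all $\gamma\in[1/2,1)$.*

1. *If $e^{-cH}\le\varepsilon\le c$, then $cH/\varepsilon^2\le N(\varepsilon)\le bH/\varepsilon^2$.*
2. *If $\varepsilon\le e^{-bH}$, then*
$$He^{c\sqrt{\ln(1/\varepsilon)/H}}\le\ln N(\varepsilon)\le He^{b\sqrt{\ln(1/\varepsilon)/H}}.$$

*The same bounds hold if $\mathcal R_N$ is replaced by $\mathcal R_N(\theta,\pi)$ for any closed loop in Theorem 3.*

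The calculation is in Appendix E. It locates the transition at $\ln(1/\varepsilon)$ of order $H$, up to a constant factor.

**Remark 2.** The expected return has no second regime. Estimate (10) below gives $|\mathbb EG-\mathbb EG'|\lesssim\delta H$ for small $\delta$. By (13), Algorithm 1 therefore estimates the mean within $bH/\sqrt N$, with probability at least $0.99$, for all $N\ge b$.

## IV. Exact Exponent for Smooth Noise

For fixed $\gamma$, Theorems 2 and 3 give the error $\exp(-\Theta((\ln\ln N)^2))$. With a few more derivatives, the constant in the exponent can be identified. The normal rank of a rational matrix is its rank at all but finitely many points.

**Theorem 4.** *Let $m>\max\{n,l\}$. Fix $\gamma\in[1/2,1)$, $\theta\in\Theta$ and $(\pi,0)\in\Pi(\theta)$. Put*
$$r=n+\text{normal rank of }K(zI-A_c)^{-1}L.$$
*Then*
$$\lim_{N\to\infty}\frac{\ln(1/\mathcal R_N(\theta,\pi))}{(\ln\ln N)^2}=\frac{r}{16\ln(1/\gamma)}.$$
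*Algorithm 1 attains this exponent without knowing $\theta$.*

Appendix F contains the proof.

**Remark 3.** The exponent does not depend on $Q$, $R$, the closed-loop poles or the smoothness $m>\max\{n,l\}$. It increases with the rank of the controller, because feedback passes sensor noise into the cost and thereby smooths the return. In the partially observable data-centre example of [1], $n=3$, the gain $K$ is invertible and $L$ has rank two, so $r=5$.

## V. Conclusions

We have determined how many noisy outputs are needed to learn the return distribution of an unknown linear system, given state resets and sub-Gaussian noise densities of bounded variation. The sample complexity is of order $H/\varepsilon^2$ down to accuracies exponentially small in $H$. At much finer accuracies it is superpolynomial for every admissible closed loop. Thus the equivalence between learning a mean and learning a distribution, known for finite models, eventually fails when the cost is hidden.

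The dependence of the constants on the dimension, efficient computation, and nonlinear controllers remain open.

## Appendix

### A. Auxiliary Results

Put $\rho_1=(1+\rho)/2$. A *hybrid return* is a return (2) under the following relaxed conditions:

- The system matrices, controller matrices and initial state have norm at most $\kappa$, and $\|\bar A^k\|\le\kappa\rho_1^k$.
- All $v_t,s_t$ are independent, with densities in $\mathcal D_1$ that may depend on $t$.
- At most one $w_k$ is replaced by zero.

By Cauchy–Schwarz, $\|\bar x_t\|^2\lesssim\rho_1^t+\sum_{k<t}\rho_1^{t-1-k}\|w_k\|^2$. By Jensen's inequality, $\mathbb Ee^{\gamma^k\|w_k\|^2/\kappa}\le4^{\gamma^k}$. Hence there is a constant $\lambda_0\in(0,1]$ such that every hybrid return satisfies
$$G\le U:=b\Big(1+\sum_k\gamma^k\|w_k\|^2\Big),\qquad\mathbb Ee^{2\lambda_0U}\le e^{bH}. \tag{6}$$

A *short affine form* is a real random vector $X=X_*+\sum_kD_kw_k$ of bounded dimension, with deterministic coefficients satisfying $\|X_*\|+\sum_k\|D_k\|\lesssim1$. Each $\bar x_t$ is such a form. Jensen's inequality gives $\mathbb Ee^{c\|X\|^2}\lesssim1$, so
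$$\mathbb Ee^{a\|X\|}\lesssim e^{ba^2},\qquad a\ge0. \tag{7}$$

**Lemma 1.** *For a hybrid return $G$, a short affine form $X$, a real vector $\xi$ and $\omega\in\mathbb R$,*
$$|\mathbb Ee^{i\omega G+i\xi^{\rm T}X}|\le\exp\big(-cH\ln^2(1+|\omega|)\big).$$

*Proof.* The blocks $W_j=(v_{j-1},v_j,s_j)$, for odd $j$, are independent. Discard the block, if any, that meets the zeroed $w_k$. With $h=(e_1,-Ae_1,-Ce_1)$, write $W_j=Z_j+\tau_jh$, where $Z_j\perp h$.

Select finitely many blocks, and condition on their $Z_j$ and on all noise outside them. The selected $\tau_j$ are then independent. By (3), the phase $\omega G+\xi^{\rm T}X$ is a sum of quadratics in the individual $\tau_j$, with leading coefficients $\omega\gamma^jQ_{11}$. Consequently,
$$|\mathbb Ee^{i\omega G+i\xi^{\rm T}X}|\le\prod_j\chi_j(\omega\gamma^jQ_{11}),\qquad \chi_j(a)=\mathbb E\sup_{a'\in\mathbb R}\big|\mathbb E[e^{i(a\tau_j^2+a'\tau_j)}\mid Z_j]\big|. \tag{8}$$

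We claim that $\chi_j(a)\le(1+a^2)^{-c}$. Let $P(z,\tau)$ be the density of $(Z_j,\tau_j)$. The bounds on the first derivatives give a constant $b_0$ with
$$\iint|P(z,\tau+\eta)-P(z,\tau)|\,dz\,d\tau\le b_0|\eta|.$$
Let $\Phi$ be any real quadratic with leading coefficient $a\ne0$. By van der Corput's lemma, the integral of $e^{i\Phi}$ over any interval has modulus at most $b|a|^{-1/2}$. Replacing $P$ by its average over shifts in $[0,\eta]$ therefore gives $\chi_j(a)\le b_0\eta+b|a|^{-1/2}/\eta$. Taking $\eta=|a|^{-1/4}$ yields $\chi_j(a)\lesssim|a|^{-1/4}$.

Next take $\eta=\min\{1/(4b_0),|a|^{-1/2}\}$. Let $P_*(z,\tau)$ be the minimum of $P(z,\cdot)$ at $\tau-\eta$, $\tau$ and $\tau+\eta$. Then $\iint P_*\ge1/2$. Since
$$\Phi(\tau+\eta)-2\Phi(\tau)+\Phi(\tau-\eta)=2a\eta^2\in[-2,2],$$
one of these three values of $\Phi$ is at distance at least $|a|\eta^2/2$ from $2\pi\mathbb Z$. Thus
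$$\int P(z,\tau)(1-\cos\Phi(\tau))\,d\tau\ge ca^2\eta^4\int P_*(z,\tau)\,d\tau.$$
The constant and linear terms of $\Phi$ are arbitrary. Optimising over them and integrating in $z$ gives $\chi_j(a)\le1-c\min\{a^2,1\}$. The two bounds on $\chi_j$ prove the claim.

Now include all remaining blocks in (8). The factor $Q_{11}$ only changes $c$, and omitting $j=1$ is the worst case. Since $\gamma\ge1/2$ and $\ln(1/\gamma)\le2/H$,
$$\sum_{j=3,5,\dots}\ln(1+\gamma^{2j}\omega^2)\ge\frac H4\int_0^{|\omega|/8}\frac{\ln(1+a^2)}a\,da\ge cH\ln^2(1+|\omega|).\qquad\square$$

**Lemma 2.**

*(a) If $h_1,h_2$ are entire and $h_2(0)=1$, then $\|h_1\|_{12\beta}\le\|h_2\|_\beta^2\,\|h_1h_2\|_\beta$.*

*(b) Let $\mu$ be a signed measure on $\mathbb R^d$ with $\int e^{\|w\|^2/\kappa}d|\mu|<\infty$. If $0<a<1/\kappa$ and $16e^2a\beta\le1$, then every entire $h$ with $\|h\|_a<\infty$ satisfies $|\int h\,d\mu|\le2^d\|h\|_a\|M_\mu\|_\beta$.*

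*Proof.* (a) Fix $\zeta$ and restrict both functions to the line $z\mapsto z\zeta$. Put $D=\ln\|h_2\|_\beta+4\beta\|\zeta\|^2$. On the circle $|z|=2$, the function $D-\ln|h_2|$ is nonnegative. Its mean is at most $D$, by Jensen's formula.

The Poisson kernel of this circle at $z=1$ is at most $3$. Hence the Poisson average of $\ln|h_2|$ is at least $-2D$. Subharmonicity of $\ln|h_1|$ now gives
$$\ln|h_1(\zeta)|\le\ln\|h_1h_2\|_\beta+4\beta\|\zeta\|^2+2D.$$

(b) Write $h(w)=\sum_\alpha h_\alpha w^\alpha$. Cauchy's estimates on polydiscs give
$$|h_\alpha|\le\|h\|_a\prod_j\Big(\frac{2ea}{\alpha_j}\Big)^{\alpha_j/2},\qquad\Big|\int w^\alpha d\mu\Big|\le\|M_\mu\|_\beta\,\alpha!\prod_j\Big(\frac{2e\beta}{\alpha_j}\Big)^{\alpha_j/2},$$
where factors with $\alpha_j=0$ equal one. The product of the two bounds is at most $\|h\|_a\|M_\mu\|_\beta2^{-|\alpha|}$, and summing over $\alpha$ gives the result. Termwise integration is justified by $|h_\alpha w^\alpha|\le\|h\|_a(a\kappa)^{|\alpha|/2}e^{\|w\|^2/\kappa}$. $\square$

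### B. Proof of Theorem 1

The claim is trivial if $\delta$ exceeds a small constant, so assume otherwise. Let $\theta_\sigma=\theta+\sigma(\theta'-\theta)$ for $\sigma\in[0,1]$. Using the norm $\sup_k\rho^{-k}\|\bar A^kx\|$, we get $\|(\bar A+E)^k\|\le\kappa(\rho+\kappa\|E\|)^k$ for any matrix $E$. Thus every $\theta_\sigma$ gives a hybrid return.

Define $\Delta(\lambda)=\mathbb Ee^{\lambda G}-\mathbb Ee^{\lambda G'}$. By (6), this function is analytic and bounded by $e^{bH}$ on ${\rm Re}\,\lambda<\lambda_0$.

*Step 1: a common estimate.* For every hybrid return $\tilde G$, short affine form $X$, complex vector $\zeta$ and $|\lambda|\le\lambda_0$,
$$|\mathbb Ee^{\lambda\tilde G+\zeta^{\rm T}X}|\lesssim D(\lambda)e^{b\|\zeta\|^2},\qquad D(\lambda)=\begin{cases}e^{-cH|\lambda|^2},&\lambda\in i\mathbb R,\\ e^{bH},&\text{otherwise.}\end{cases} \tag{9}$$
The second case follows from Cauchy–Schwarz, (6) and (7).

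For the first case, replace $\zeta$ by $i\,{\rm Im}\,\zeta+z\,{\rm Re}\,\zeta$, with $0\le{\rm Re}\,z\le2$. Lemma 1 bounds the expectation by $e^{-cH|\lambda|^2}$ on ${\rm Re}\,z=0$. Estimate (7) bounds it by $be^{b\|\zeta\|^2}$ on the whole strip. Hadamard's three-lines theorem at $z=1$ gives (9).

*Step 2: small frequencies.* We show that, for a constant $\lambda_1\in(0,\lambda_0/2]$,
$$|\Delta(\lambda)|\lesssim\delta H|\lambda|D(\lambda),\qquad|\lambda|\le\lambda_1. \tag{10}$$

First keep $\theta$ fixed, and change the laws of $w_0,w_1,\dots$ one at a time, as in Lindeberg's method. Let $\mu$ be the difference of the two laws of $w_k$. By (4), $\|M_\mu\|_b\lesssim\delta$. As a function of $w_k=w$, the return at the $k$th replacement is
$$\tilde G+\gamma^{k+1}(w^{\rm T}\bar Pw+w^{\rm T}X),$$
where
$$\bar P=\sum_{j\ge0}\gamma^j(\bar A^j\bar B)^{\rm T}\bar Q\bar A^j\bar B,\qquad X=2\sum_{j\ge0}\gamma^j(\bar A^j\bar B)^{\rm T}\bar Q\tilde x_{k+1+j}.$$
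Here $\tilde G$ and $\tilde x_t$ are the return and the joint state with $w_k=0$. We have $\|\bar P\|\lesssim1$, and $X$ is a short affine form.

The replacement changes the transform by $\Xi(\lambda\gamma^{k+1})$, up to sign, where
$$\Xi(z)=\int e^{zw^{\rm T}\bar Pw}\,\mathbb E\big[e^{\lambda\tilde G+zw^{\rm T}X}\big]\,d\mu(w).$$
The integrand is entire in $w$. By (9), it is at most $bD(\lambda)e^{b(|z|+|z|^2)\|w\|^2}$ in modulus. For a small constant $\lambda_1$, Lemma 2(b) gives $|\Xi(z)|\lesssim\delta D(\lambda)$ on $|z|\le\lambda_1$.

The function $\Xi$ is analytic, and $\Xi(0)=0$ because $\mu$ has mass zero. Schwarz's lemma yields
$$|\Xi(\lambda\gamma^{k+1})|\lesssim\delta|\lambda|\gamma^kD(\lambda).$$
These bounds sum to the right side of (10). The infinite telescoping is valid because the successive returns converge in $L^1$ and (6) gives uniform integrability.

Next keep the new noise laws and vary $\sigma$. The corresponding return satisfies
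$$\partial_\sigma G_\sigma=2\sum_k\gamma^k\bar x_k^{\rm T}\bar Q\,\partial_\sigma\bar x_k.$$
Since $\|\partial_\sigma\bar A^k\|\lesssim\delta k\rho_1^k$, the vector $X=(\bar x_k,\delta^{-1}\partial_\sigma\bar x_k)$ is a short affine form. Cauchy's estimate at $\zeta=0$ in (9) gives $|\mathbb E[X_iX_je^{\lambda G_\sigma}]|\lesssim D(\lambda)$. Hence
$$|\partial_\sigma\mathbb Ee^{\lambda G_\sigma}|\lesssim\delta H|\lambda|D(\lambda).$$
Differentiation under the expectation is justified by $|\partial_\sigma G_\sigma|\lesssim U$ and (6). Integrating over $\sigma$ completes the proof of (10).

*Step 3: intermediate frequencies.* The map $z=\lambda/(2\lambda_0-\lambda)$ sends ${\rm Re}\,\lambda<\lambda_0$ onto the unit disc. In this variable, $|\Delta|\le e^{bH}$ on the whole disc. By (10), $|\Delta|\le\delta e^{bH}$ on a concentric disc of constant radius. At $\lambda=i\omega$,
$$\ln(1/|z|)=\tfrac12\ln(1+4\lambda_0^2/\omega^2)\ge c/(1+\omega^2).$$
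Hadamard's three-circles theorem gives
$$|\Delta(i\omega)|\le e^{bH}\delta^{c/(1+\omega^2)}. \tag{11}$$

*Step 4: inversion.* Both characteristic functions are integrable by Lemma 1. Fourier inversion gives $d_K(F,F')\lesssim\int_0^\infty|\Delta(i\omega)|\omega^{-1}d\omega$. By (10) and (11), for every $\Omega\ge\lambda_1$,
$$d_K(F,F')\lesssim\delta\sqrt H+e^{bH}\delta^{c/(1+\Omega^2)}\ln\frac\Omega{\lambda_1}+\int_\Omega^\infty\frac{|\Delta(i\omega)|}\omega\,d\omega. \tag{12}$$
By Lemma 1, the last integral is at most $be^{-cH\ln^2(1+\Omega)}$.

Put $\Lambda=\ln(1/\delta)/H$. If $\Lambda$ is below a large constant, take $\Omega=\lambda_1$, so that the middle term vanishes. Otherwise take $\Omega=\Lambda^{1/4}$, so that it is at most $be^{-cH\sqrt\Lambda}$. In both cases, the last two terms are at most $be^{-cH\ln^2(2+\Lambda)}$. $\square$

### C. Proof of Theorem 2

We may assume $N_0\ge1$, so $N_0\gtrsim N$. The estimates in Step 3 of the algorithm are unbiased, with mean square error at most $b/N$. Their least-squares fit at most doubles the error. They include $C$, $O$, $OA$ and $OB$, and
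$$O(\hat A-A)=(\hat O\hat A-OA)-(\hat O-O)\hat A.$$
The same identity holds with $B$ in place of $A$. Observability therefore gives $\mathbb E\|\hat\theta-\theta\|^2\lesssim1/N$.

By (7), we can choose $\beta_0$, depending only on $\kappa$ and the dimensions, with two properties. First, $\mathbb E|e^{\zeta^{\rm T}Y}|^2\lesssim e^{\beta_0\|\zeta\|^2/2}$ for $Y=y_0,Y_-,Y_+$. Second, for every $f'\in\mathcal D_m$ and every observability matrix $O'$ of a system in $\Theta$,
$$\|M_{f'}(O'^{\rm T}\cdot)\|_{\beta_0}\lesssim1,\qquad\|M_{f'}(O'^{\rm T}\cdot)-M_{f'}(O^{\rm T}\cdot)\|_{\beta_0}\lesssim\|O'-O\|.$$

For entire $h$, the sub-mean inequality for $|h|^2$ on unit balls gives
$$\|h\|_{\beta_0}^2\lesssim\int|h(\zeta)|^2e^{-\beta_0\|\zeta\|^2}d\zeta,$$
where the integral is over complex space. Apply this to each empirical error and take expectations. We find that
$$\mathcal E=\frac1N+\|\hat\theta-\theta\|+\sum_{j\in\{0,-,+\}}\|\hat M_j-M_j\|_{\beta_0}$$
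satisfies $\mathbb E\mathcal E^2\lesssim1/N$.

The choice of $\hat g$ gives $\|M_{\hat g}-M_g\|_{\beta_0}\lesssim\mathcal E$. By (5), for every $f'\in\mathcal D_m$, the functions
$$\hat M_+-M_{f'}(\hat O^{\rm T}\cdot)\hat M_-\qquad\text{and}\qquad(M_f-M_{f'})(O^{\rm T}\cdot)M_-$$
differ by at most $b\mathcal E$ in $\|\cdot\|_{2\beta_0}$. Use this first for $f'=f$ and then for $f'=\hat f$. It follows that
$$\|(M_f-M_{\hat f})(O^{\rm T}\cdot)M_-\|_{2\beta_0}\lesssim\mathcal E.$$
Lemma 2(a) removes the factor $M_-$. Since $O^{\rm T}$ has a right inverse of norm at most $\kappa$, we get $\|M_f-M_{\hat f}\|_\beta\lesssim\mathcal E$ for $\beta=24\kappa^2\beta_0$.

Thus the true and fitted models satisfy (4) with $\delta=b\mathcal E$, and
$$\mathbb E\delta^2\lesssim1/N,\qquad\mathbb P(\delta>N^{-1/4})\lesssim N^{-1/2}. \tag{13}$$
Apply Theorem 1 on the event $\delta\le N^{-1/4}$, and use $d_K\le1$ elsewhere. Since $\Psi(a/4)\ge c\Psi(a)$, the result follows. $\square$

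### D. Proof of Theorem 3

We use Le Cam's two-point bound. If two models give data laws at total variation distance at most $1/2$, and return CDFs at distance $\varepsilon$, then the minimax error is at least $\varepsilon/4$.

*Step 1: the return as a quadratic form.* Let $\bar x=0$ and $w=(w_0,w_1,\dots)$. Then $G=w^{\rm T}Sw$, where
$$S=T^{\rm T}{\rm diag}(\gamma^{t+1}I)\,T,\qquad(Tw)_t=\sum_{k\le t}\bar Q^{1/2}\bar A^{t-k}\bar Bw_k.$$
The operator $T$ has norm at most $b$ on $\ell^2$. If $w_0=\dots=w_{k-1}=0$, then $w^{\rm T}Sw\lesssim\gamma^k\|w\|^2$. Hence the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $S$ satisfy $\mu_{dk+1}\lesssim\gamma^k$.

For standard Gaussian noise and real $\xi\in\ell^2$, diagonalising $S$ gives
$$\mathbb Ee^{i\omega G+i\xi^{\rm T}w}=\varphi_0(\omega)\exp\big(-\tfrac12\xi^{\rm T}(I-2i\omega S)^{-1}\xi\big), \tag{14}$$
where $\varphi_0(\omega)=\prod_j(1-2i\omega\mu_j)^{-1/2}$. The eigenvalue bound implies
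$$|\varphi_0(\omega)|=\prod_j(1+4\omega^2\mu_j^2)^{-1/4}\ge e^{-bH\ln^2\omega},\qquad\omega\ge e. \tag{15}$$

*Step 2: the parametric term.* Compare $w_t\sim\mathcal N(0,I)$ with $w_t\sim\mathcal N(0,(1+\sigma)I)$, where $\sigma=(dN)^{-1/2}$. The relative entropy of the first $N$ noise vectors is at most $Nd\sigma^2/4=1/4$. By data processing and Pinsker's inequality, the data laws are within $1/2$ in total variation. The two returns have the laws of $G$ and $(1+\sigma)G$.

Under standard Gaussian noise, $\mathbb EG\ge\gamma H\,{\rm tr}\,Q$ and ${\rm Var}\,G=2\,{\rm tr}\,S^2\lesssim H$. Therefore $\ln G$ lies in some interval of length $b/\sqrt H$ with probability at least $c$. This follows from Chebyshev's inequality for large $H$, and from the Paley–Zygmund and Markov inequalities for bounded $H$.

By subdividing this interval, we find $z$ with
$$\mathbb P(z<G\le(1+\sigma)z)\gtrsim\min\{1,\sigma\sqrt H\}.$$
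This probability is the difference of the two CDFs at $(1+\sigma)z$. The first term of the theorem follows.

*Step 3: a perturbation hidden from every learner.* From now on $g=\phi$. Let
$$\omega^2=b_*\Big(1+\frac{\ln N}H\Big),\qquad\nu\in[H\omega^2,2H\omega^2],$$
where $b_*\ge1+2\kappa^2$ is a large constant. The constants in Steps 3–5 do not depend on $b_*$. Statements made "for large $\omega$" are ensured by its choice. Define
$$f_\eta(v)=\phi(v)\Big(1+\eta\big[\cos(\sqrt{2\nu}\,e_1^{\rm T}v)-e^{-\nu}\big]\Big),\qquad|\eta|\le\eta_0:=\tfrac14\nu^{-m/2}.$$
This is a density bounded by $3\phi/2$. Its derivatives of order at most $m$ have $L^1$ norms bounded in terms of $n$ and $m$. Since $\kappa$ is large, it belongs to $\mathcal D_m$, as do the Gaussian densities in Step 2.

Change the laws of $v_0,v_1,\dots,v_{N-1}$ from $\phi$ to $f_\eta$, in this order. When $v_{j-1}$ is changed, $v_j$ and $s_j$ are still Gaussian. Condition on the learner's randomness and on all noise outside $(v_{j-1},v_j,s_j)$. This determines whether the learner resets in round $j$.

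If it resets, the data do not depend on $v_{j-1}$. Otherwise, by (3), they depend on the block only through
$$V=(v_j+Av_{j-1},\ s_j+Cv_{j-1}).$$
Under the Gaussian law, $v_{j-1}$ given $V$ is Gaussian with covariance $(I+A^{\rm T}A+C^{\rm T}C)^{-1}\ge I/(1+2\kappa^2)$. The conditional mean of the cosine is thus at most $e^{-\nu/(1+2\kappa^2)}\le1/N$ in modulus.

The likelihood ratio of $V$ therefore differs from one by at most $2|\eta|/N$. Each change costs at most $1/(4N)$ in total variation. The data laws under $\phi$ and $f_\eta$ are consequently within $1/4$, for every learner.

*Step 4: the first-order effect on the return.* Let $\xi_k\in\ell^2$ be the unit vector with $\xi_k^{\rm T}w=e_1^{\rm T}v_k$. Put
$$a_k=\xi_k^{\rm T}(I-2i\omega S)^{-1}\xi_k.$$
By the spectral theorem, $|a_k-1|\le2\omega\,\xi_k^{\rm T}S\xi_k\lesssim\omega\gamma^k$.

Let $h\in\ell^2$ be the noise increment in (3) with $j=1$ and $a=\gamma^{-1}Q^{-1}e_1$. It changes only $x_1$. Since $x_1=v_0$ from rest, we have $h^{\rm T}Sw=e_1^{\rm T}v_0$ for every $w\in\ell^2$. Thus $Sh=\xi_0$, and
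$${\rm Re}\,a_0=h^{\rm T}S^2(I+4\omega^2S^2)^{-1}h\le\frac{\|h\|^2}{4\omega^2}\lesssim\omega^{-2}. \tag{16}$$

To rule out cancellation between different times, we use Turán's second main theorem [16, Ch. 5] in the following form. For any complex $z_1,\dots,z_k$, there is an integer $j\in[k+1,2k]$ such that
$$\Big|\sum_{i=1}^kz_i^j\Big|\ge(16e)^{-k}\max_i|z_i|^j.$$
Set $k_0=\lceil2H\ln\omega\rceil$, and apply this to the numbers $\exp(-H\omega^2a_k/k_0)$, $0\le k<k_0$. Choose $\nu=jH\omega^2/k_0$. By (16),
$$\Big|\sum_{k<k_0}e^{-\nu a_k}\Big|\ge(16e)^{-k_0}e^{-\nu\,{\rm Re}\,a_0}\ge\omega^{-bH}.$$
For large $\omega$ and $k\ge k_0$, we have $|a_k-1|\le\gamma^{k-k_0}/2$. Hence
$$k_0e^{-\nu}+\sum_{k\ge k_0}|e^{-\nu a_k}-e^{-\nu}|\le k_0e^{-\nu}+\nu He^{-\nu/2}\le e^{-H\omega^2/4}.$$
For large $\omega$ and every $J\ge k_0$, it follows that
$$\Big|\sum_{k<J}(e^{-\nu a_k}-e^{-\nu})\Big|\ge\omega^{-bH}. \tag{17}$$

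*Step 5: separation of the CDFs.* Take $J=\lceil H^2\omega^2\rceil$. Let $\mathcal P(\eta)$ be $\mathbb Ee^{i\omega G}$ when only $v_0,\dots,v_{J-1}$ have density $f_\eta$ and all other noise is standard Gaussian. This is a polynomial of degree at most $J$. By (14),
$$\mathcal P(0)=\varphi_0(\omega),\qquad\mathcal P'(0)=\varphi_0(\omega)\sum_{k<J}(e^{-\nu a_k}-e^{-\nu}).$$
Bernstein's inequality for polynomials gives
$$|\mathcal P'(0)|\le\frac J{\eta_0}\max_{\eta\in[-\eta_0,\eta_0]}|\mathcal P(\eta)-\mathcal P(0)|.$$
Since $H\le\omega^H$, we have $\eta_0/J\ge\omega^{-bH}$. By (17), some $\eta\in[-\eta_0,\eta_0]$ satisfies
$$|\mathcal P(\eta)-\varphi_0(\omega)|\ge|\varphi_0(\omega)|\omega^{-bH}. \tag{18}$$

Let $\varphi_\eta$ and $F_\eta$ be the characteristic function and CDF of the return when every $v_k$ has density $f_\eta$. Coupling the first $J$ steps gives
$$|\varphi_\eta(\omega)-\mathcal P(\eta)|\lesssim\omega H\gamma^J\le\omega He^{-H\omega^2}.$$
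Integration by parts and the tail bound from (6), used beyond $z=H\omega^2$, give
$$|\varphi_\eta(\omega)-\varphi_0(\omega)|\le\omega\int_0^\infty|F_\eta-F_0|\,dz\le H\omega^3d_K(F_\eta,F_0)+b\omega e^{bH-2\lambda_0H\omega^2}.$$
For large $\omega$, the two exponential error terms together are less than half the right side of (18), by (15). Therefore $d_K(F_\eta,F_0)\ge|\varphi_0(\omega)|\omega^{-bH}$. With Step 3, this proves
$$\mathcal R_N(\theta,\pi)\ge\tfrac14|\varphi_0(\omega)|\omega^{-bH}. \tag{19}$$

Finally, fix $b_*$. Then $\ln\omega\lesssim\ln(2+(\ln N)/H)$, so (15) and (19) give the second term of the theorem. $\square$

### E. Proof of Corollary 1

Since $\Psi\ge H\ln^22$, the second term in Theorem 2 is at most $b_1e^{-c_1H}$ for fixed constants $b_1,c_1$. If $e^{-cH}\le\varepsilon\le c$ with $c\le\min\{c_1/2,1/(2b_1)\}$, this is at most $b_1\varepsilon^2\le\varepsilon/2$. The first terms of Theorems 2 and 3 now give part 1.

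For part 2, put $a=\sqrt{\ln(1/\varepsilon)/H}$, which exceeds a large constant. If $\ln N\ge He^{ba}$, both terms in Theorem 2 are at most $\varepsilon/2$. Conversely, if the error is at most $\varepsilon=e^{-Ha^2}$, Theorem 3 forces $\ln(2+(\ln N)/H)\ge ca$. After decreasing $c$, this gives $\ln N\ge He^{ca}$. $\square$

### F. Proof of Theorem 4

In this proof, the $o(1)$ terms may depend on the fixed $\gamma,\theta,\pi$. Put $\gamma_*=\ln(1/\gamma)$.

*Step 1: the lower bound.* The operator $T$ is block lower triangular Toeplitz, with symbol $\mathcal T(z)=\bar Q^{1/2}(I-z\bar A)^{-1}\bar B$. Its normal rank is that of the transfer matrix from $(v,s)$ to $(x,u)$.

Write $\mathcal K(z)=K(zI-A_c)^{-1}L$. Over the rational functions, the map $(v,s)\mapsto(x,y)$ is invertible, with inverse
$$v=(zI-A)x-B\mathcal Ky,\qquad s=y-Cx.$$
Since $u=\mathcal Ky$, the normal rank of $\mathcal T$ is $r$.

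Let $T_k$ be the leading section of $T$ with $k$ block rows and columns. The Smith form over formal power series factors $\mathcal T$ with inner dimension $r$. Sections of lower triangular Toeplitz operators multiply, so ${\rm rank}\,T_k\le rk$. It follows that $\mu_{rk+1}\lesssim\gamma^k$. Hence
$$-\ln|\varphi_0(\omega)|\le\frac r4\sum_{k\ge0}\ln(1+b\omega^2\gamma^{2k})=\frac{r+o(1)}{4\gamma_*}\ln^2\omega.$$
In (19), $\ln\omega=(\tfrac12+o(1))\ln\ln N$. Therefore
$$\mathcal R_N(\theta,\pi)\ge\exp\Big(-\frac{r+o(1)}{16\gamma_*}(\ln\ln N)^2\Big).$$

*Step 2: comparison with Gaussian noise.* We use the Gaussian wave-packet expansion of time-frequency analysis [17]. For $f\in\mathcal D_m$, let
$$V_f(a,\xi)=\int f(v)\phi(v-a)e^{-i\xi^{\rm T}v}dv.$$
Integration by parts gives $\int|V_f(a,\xi)|\,da\lesssim(1+\|\xi\|)^{-m}$. Since $m>n$, we have $\|V_f\|_{L^1}\lesssim1$. Invert the Fourier transform, multiply by $\phi(v-a)$, and integrate in $a$. This gives, for a constant $c_n$,
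$$f(v)=c_n\iint V_f(a,\xi)e^{i\xi^{\rm T}v}\phi(v-a)\,da\,d\xi.$$
The same argument applies to $g$.

The joint density of $w_0,\dots,w_{J-1}$ is thus a superposition of shifted and modulated standard Gaussians, with total absolute weight at most $b^J$. Condition on the later noise. The return is then a real quadratic polynomial, whose quadratic part is the leading section $S_J$ of $S$.

Apply (14) to each Gaussian in the superposition. Its exponential factor has modulus at most one, so
$$|\mathbb Ee^{i\omega G}|\le b^J\det(I+4\omega^2S_J^2)^{-1/4}. \tag{20}$$
This also holds for all systems $\theta'$ sufficiently close to $\theta$.

*Step 3: counting eigenvalues.* We use the block Szegő theorem for singular values [18]. For a continuous matrix symbol $\mathcal T$ on the unit circle and every continuous function $\psi$, it states that
$$\frac1k{\rm tr}\,\psi(T_k^{\rm T}T_k)\to\frac1{2\pi}\int_0^{2\pi}{\rm tr}\,\psi\big(\mathcal T(e^{ia})^*\mathcal T(e^{ia})\big)\,da.$$
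Fix $\epsilon\in(0,1/2)$. Our symbol has rank $r$ almost everywhere. Hence there is $\tau>0$ such that, for all large $k$, the matrix $T_k$ has at least $(r-\epsilon)k$ singular values above $2\tau$.

Since $\|T(\theta')-T(\theta)\|\lesssim\|\theta'-\theta\|$, these singular values stay above $\tau$ in a fixed neighbourhood of $\theta$. For $k\le J$, we have $S_J\ge\gamma^k(T_k^{\rm T}T_k\oplus0)$. Thus, for all large $k\le J$, the matrix $S_J$ has at least $(r-\epsilon)k$ eigenvalues of size at least $\tau^2\gamma^k$.

Take $J=\lfloor\ln(\tau^2\omega)/\gamma_*\rfloor$. Each eigenvalue $\mu$ of $S_J$ satisfies
$$\ln(1+4\omega^2\mu^2)\ge2\gamma_*\,\#\{0\le k<J:\mu\ge\tau^2\gamma^k\}.$$
Summing over the eigenvalues gives $\ln\det(I+4\omega^2S_J^2)\ge(r-\epsilon-o(1))\gamma_*J^2$. By (20), for all large $\omega$,
$$|\mathbb Ee^{i\omega G}|\le\exp\Big(-\frac{r-2\epsilon}{4\gamma_*}\ln^2\omega\Big). \tag{21}$$
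The bound is uniform over that neighbourhood of $\theta$ and over $f,g\in\mathcal D_m$.

*Step 4: the upper bound.* By (13), outside an event of probability $O(N^{-1/2})$, the true and fitted models satisfy (4) with $\delta=N^{-1/4}$. For large $N$, both then satisfy (21).

Apply (12) with $\Omega=(\ln N)^{1/2-\epsilon}$. Its first two terms are at most $\exp(-c(\ln N)^{2\epsilon})$ for large $N$. By (21), its last term is at most
$$\exp\Big(-\frac{(r-2\epsilon)(1/2-\epsilon)^2-o(1)}{4\gamma_*}(\ln\ln N)^2\Big).$$
This dominates the other terms and the probability of the exceptional event. Letting $\epsilon\downarrow0$ matches Step 1. $\square$

## References

[1] Z. Wang, Y. Gao, S. Wang, M. M. Zavlanos, A. Abate, and K. H. Johansson, "Policy evaluation in distributional LQR," arXiv:2401.10240, 2024.

[2] M. G. Bellemare, W. Dabney, and R. Munos, "A distributional perspective on reinforcement learning," *ICML*, 2017.

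[3] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney, "Near-minimax-optimal distributional reinforcement learning with a generative model," *NeurIPS*, 2024.

[4] Y. Peng, L. Zhang, and Z. Zhang, "Statistical efficiency of distributional temporal difference learning," *NeurIPS*, 2024.

[5] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[6] L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang, "Estimation and inference in distributional reinforcement learning," *Ann. Statist.*, 2025.

[7] Z. Cai, Z. Wei, and H. Zhong, "Spectral distributional reinforcement learning: A statistical analysis," arXiv:2612.26577, 2026.

[8] R. Teng, Z. Wang, and Y. Gao, "Exact variance of random return in distributional LQR and its application to mean-variance optimal control," arXiv:2609.39981, 2026.

[9] Y. Zheng, L. Furieri, M. Kamgarpour, and N. Li, "Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems," *L4DC*, 2021.

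[10] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[11] C. Butucea and F. Comte, "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, vol. 15, 2009.

[12] A. Meister, "Deconvolving compactly supported densities," *Math. Methods Statist.*, vol. 16, 2007.

[13] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, 2022.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[15] A. Schick and W. Wefelmeyer, "Uniformly root-n consistent density estimators for weakly dependent invertible linear processes," *Ann. Statist.*, vol. 35, 2007.

[16] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

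[17] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[18] P. Tilli, "Singular values and eigenvalues of non-Hermitian block Toeplitz matrices," *Linear Algebra Appl.*, vol. 272, 1998.
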